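# Every Consistently Testable Hypothesis About a Density Has a Consistent Bayes Factor

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Kullback–Leibler property does not determine the limit of a Bayes factor when both priors have it. We show that such ties can be broken correctly whenever the hypotheses can be distinguished at all. For independent and identically distributed observations and two arbitrary disjoint sets of densities, priors whose Bayes factor is consistent at every density of both sets exist if and only if a pointwise consistent test exists. No compactness, entropy, smoothness, or tail condition is required. The priors can be taken arbitrarily close in total variation to any given ones, without losing the Kullback–Leibler property. The evidence for the correct hypothesis can be made to exceed any prescribed subexponential sequence. The equivalence extends to countably many hypotheses, and to decision problems with finitely many actions and any bounded measurable utility. These are existence results, and they follow from one inequality comparing the frequentist risk of a Bayes rule with that of a given procedure.

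KEY WORDS: Bayes factor; Complete class; Decision theory; Kullback–Leibler property; Nonparametric null hypothesis.

## 1. INTRODUCTION

Much of the large-sample theory of Bayesian model comparison rests on the Kullback–Leibler property of Schwartz (1965). A prior $\Pi$ has this property at the density $g$ if

$$\Pi\Big\{f:\int g\log(g/f)<\gamma\Big\}>0\quad\text{for every }\gamma>0 .$$

Walker, Damien, and Lenk (2004) made a case for such priors from the behavior of Bayes factors, decisions, and density estimates. Under some further conditions, they proved that the Bayes factor $B_n$ of $\Pi_1$ against $\Pi_2$ satisfies $n^{-1}\log B_n\to\delta_2-\delta_1$. Here $\delta_j$ is the essential infimum of $\int f_0\log(f_0/f)$ under $\Pi_j$, and $f_0$ is the true density. Chatterjee, Maitra, and Bhattacharya (2020) gave a version for dependent data. Walker et al. also showed that the Kullback–Leibler property leads eventually to the correct one of finitely many actions, provided that the utility is weakly continuous.

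The limit $\delta_2-\delta_1$ says nothing when it is zero, and priors with large support make this the usual case. In a test of independence, symmetry, or log-concavity, the null densities are limits of alternatives, and one expects $\delta_1=\delta_2=0$ under the null. Examples 3 and 5 of Walker et al. suggest by simulation that the smaller model then wins. This is a theorem for a point null (Dass and Lee 2004). It also holds for other pairs of models under conditions on prior mass and rates of contraction (Ghosal, Lember, and van der Vaart 2008; McVinish, Rousseau, and Mengersen 2009; see Chib and Kuffner 2016 for a review).

For general hypotheses, a consistent test is known to imply consistent posterior odds outside a set of prior probability zero (Doob 1949; Breiman, Le Cam, and Schwartz 1964; Kleijn 2021). Kleijn removed the exceptional set under an additional condition, remote contiguity. The qualification matters, because a null set can be topologically most of the model (Freedman 1965).

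In this article we ask whether suitable priors leave no exceptional set at all. The closest results that we know concern other problems. Juhl (1993) showed that solvable learning problems with deterministic data streams have Bayesian solutions. Ryabko (2010) showed that if a family of processes can be predicted in total variation or in expected average log loss, then a countable mixture predicts it. Our results, all for independent and identically distributed observations with a density, are as follows.

1. Finitely or countably many disjoint sets of densities admit a prior that selects the correct set, at every density in their union, if and only if they admit a consistent test. The posterior odds can be made to exceed $e^{s_n}$ for any given $s_n=o(n)$. This is Theorem 2.

2. Any prior can be given this property by an arbitrarily small change that preserves the Kullback–Leibler property. For a weakly closed null against all other densities, priors with full $L^1$ support need only be reweighted. This is Theorem 3.

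3. With finitely many actions and a bounded measurable utility, maximizing expected utility is eventually correct everywhere for some prior if and only if some decision rule is consistent. This is Theorem 4.

4. A parameter that can be estimated at some rate common to the whole model, however slow, has an everywhere consistent posterior. This is Theorem 5.

The following notation is used throughout. The observations $X^n=(X_1,\ldots,X_n)$ take values in $\mathbb R^p$, and $P_f$ and $E_f$ refer to sampling from the Lebesgue density $f$. The model $H$ is any nonempty set of densities. It carries the $L^1$ distance and the corresponding Borel sets, and we use a version of $f(x)$ that is jointly measurable in $f$ and $x$. The posterior is $\Pi^n$. Because the $L^1$ distance between $n$-fold products is at most $n\|f-g\|_1$, the expectation of a bounded function of $X^n$ is continuous in $f$.

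A *growth sequence* is a sequence $s_n\ge0$ with $s_n/n\to0$. A prior $\Pi$ is an *$\varepsilon$-modification* of $\Gamma$ if $\sup_A|\Pi(A)-\Gamma(A)|\le\varepsilon$ and $\Pi$ is the sum of a measure equivalent to $\Gamma$ and a measure on a countable set. It is an *$\varepsilon$-reweighting* if the second part is absent. In either case, $\Pi$ has the Kullback–Leibler property wherever $\Gamma$ has it. No prior in this article depends on $n$ or on the data.

## 2. MATCHING A GIVEN PROCEDURE

Consider a countable list of decision problems. Problem $i$ is posed after $n_i$ observations, offers a finite number $k_i$ of actions, and has a bounded measurable loss $L_i(f,a)\ge0$. The bound may depend on $i$. Fix any rules $d_i=d_i(X^{n_i})$, and define their total risk by

$$r(f)=\sum_i k_i\,E_f L_i(f,d_i).$$

For a prior $\Pi$, let $\mathcal B_i$ be the set of actions that minimize the posterior expected loss in problem $i$. The total risk of the Bayes rules, with ties broken in the worst way, is

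$$R_\Pi(f)=\sum_i E_f\max_{a\in\mathcal B_i}L_i(f,a).$$

We compare $R_\Pi$ with $r$ by means of the metric

$$\Delta(f,g)=\|f-g\|_1+\sum_i2^{-i}\min\Big\{1,\max_a|L_i(f,a)-L_i(g,a)|\Big\}.$$

For a prior $\Gamma$, the essential lower limit of $r$ at $f$ is

$$r_\Gamma(f)=\inf\big\{K:\ \Gamma\{g:\Delta(f,g)<\gamma,\ r(g)<K\}>0\text{ for all }\gamma>0\big\},$$

with $\inf\emptyset=\infty$. It depends on $\Gamma$ only through its null sets.

**Theorem 1.** Let $\Gamma$ be a prior on $H$ with $\rho=\int r\,d\Gamma<\infty$, and let $\eta>0$ and $C>\rho/\eta$. There is a function $w\ge0$ with $\int w\,d\Gamma\le\eta$ such that the prior $d\Pi\propto(1+w)\,d\Gamma$ has the following property. For every $f\in H$ with $r_\Gamma(f)<\infty$, the posterior is well defined $P_f$-a.s., and

$$R_\Pi(f)\le r_\Gamma(f)+C. \tag{1}$$

The proof studies the amount by which a Bayesian expects to improve on the rules $d_i$. If the Bayes rules did much worse than the $d_i$ on some set of densities, then adding prior mass to that set would reduce this amount. The amount cannot be negative, so at a near minimizer there is no such set.

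The near minimizer is supplied by the following result of Ekeland (1974, thm. 1.1). Let $G$ be a lower semicontinuous function from a complete metric space to $[0,\infty]$, let $G(w_0)\le A$ with $0<A<\infty$, and let $\eta>0$. Then there is a point $w$ with $G(w)\le G(w_0)$ and $\operatorname{dist}(w,w_0)\le\eta$ such that $G(w')\ge G(w)-(A/\eta)\operatorname{dist}(w,w')$ for all $w'$.

**Proof.** Choose $\tau>0$ so that $\lambda=(\rho+\tau)/\eta$ satisfies $\lambda+\tau\le C$. Choose $\tau_i>0$ with $\sum_ik_i\tau_i\log k_i\le\tau$.

A randomized rule $q$ for problem $i$ assigns probabilities $q(a)=q(a\mid X^{n_i})$ to the actions. Its entropy $h(q)=-\sum_aq(a)\log q(a)$ lies in $[0,\log k_i]$. Define

$$g_i(f,q)=k_i\,E_f\Big\{L_i(f,d_i)-\sum_aq(a)L_i(f,a)+\tau_i\,h(q)\Big\}.$$

On the complete metric space of nonnegative $w\in L^1(\Gamma)$, put

$$G_i(w)=\sup_q\int g_i(f,q)\{1+w(f)\}\,\Gamma(df),\qquad G(w)=\sum_iG_i(w).$$

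Taking $q$ to be the point mass at $d_i$ shows that $G_i\ge0$. Each $g_i$ is bounded, so each $G_i$ is continuous, and hence $G$ is lower semicontinuous. Also $G(0)\le\rho+\tau$. Ekeland's theorem gives a $w\ge0$ with $\int w\,d\Gamma\le\eta$ and $G(w)<\infty$ such that

$$G(w+t1_A)\ge G(w)-\lambda t\,\Gamma(A) \tag{2}$$

for every measurable $A\subset H$ and every $t>0$. This $w$ defines $\Pi$.

Fix $A$. For $t\ge0$, let $\ell_i^t(a\mid x)$ be the posterior expected loss in problem $i$ under the prior proportional to $(1+w+t1_A)\,d\Gamma$. By Fubini's theorem, the supremum in $G_i(w+t1_A)$ is attained by minimizing $\sum_aq(a)\ell_i^t(a\mid x)-\tau_ih(q)$ separately at each $x$. The minimizer is

$$q_i^t(a\mid x)=\frac{\exp\{-\ell_i^t(a\mid x)/\tau_i\}}{\sum_b\exp\{-\ell_i^t(b\mid x)/\tau_i\}} .$$

Where the marginal density of the data is $0$ or $\infty$, we take $q_i^t$ to be uniform. The ratio $(1+w+t1_A)/(1+w)$ lies in $[1,1+t]$. Therefore this exceptional set does not depend on $t$, and $q_i^t\to q_i^0$ everywhere as $t\downarrow0$.

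Write

$$S_t(f)=\sum_ik_i\,E_f\sum_aq_i^t(a)L_i(f,a),$$

and note that $S_0$ does not depend on $A$. Since $q_i^t$ attains the supremum at $w+t1_A$ and is a candidate for the supremum at $w$,

$$G_i(w+t1_A)\le G_i(w)+t\int_Ag_i(f,q_i^t)\,\Gamma(df).$$

Sum over $i$, use (2), and divide by $t$. This gives

$$\int_AS_t\,d\Gamma\le\int_A(r+\tau+\lambda)\,d\Gamma\le\int_A(r+C)\,d\Gamma .$$

By Fatou's lemma, the same bound holds for $S_0$. As $A$ is arbitrary and $r$ is integrable, $S_0\le r+C$ outside a $\Gamma$-null set $N$.

Let $Z_n$ be the event that the marginal density of $X^n$ under $\Pi$ is $0$ or $\infty$. It has marginal probability zero, so we may enlarge $N$ to ensure that $P_g(Z_n)=0$ for all $n$ and all $g\notin N$.

Now let $r_\Gamma(f)<K<\infty$. There are densities $g_m\notin N$ with $\Delta(f,g_m)\to0$ and $r(g_m)<K$. By continuity, $P_f(Z_n)=0$ for all $n$. The function $S_0$ is a sum of nonnegative $\Delta$-continuous functions, so

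$$S_0(f)\le\liminf_mS_0(g_m)\le K+C.$$

Finally, outside $Z_{n_i}$, every $a\in\mathcal B_i$ maximizes $q_i^0(a)$ and thus has $q_i^0(a)\ge1/k_i$. Hence $R_\Pi(f)\le S_0(f)$, and (1) follows on letting $K\downarrow r_\Gamma(f)$. ∎

The idea of mixing a given prior with an unfavorable one to control frequentist risk goes back to Hodges and Lehmann (1952). The use of near minimizers is related to the density theorems of Arrow, Barankin, and Blackwell (1953) and Brøndsted and Rockafellar (1965). In a noncompact model, the complete class theory of Wald (1950) provides limits of Bayes rules. For consistency we need a single proper prior that serves all sample sizes, and this is what (1) provides.

**Corollary 1.** Suppose that $r(f)<\infty$ for every $f\in H$. For each $\varepsilon>0$, every prior $\Gamma$ on $H$ has an $\varepsilon$-modification $\Pi$ with $R_\Pi(f)<\infty$ for every $f\in H$. If $r_\Gamma$ is also finite everywhere, then $\Pi$ can be taken to be an $\varepsilon$-reweighting.

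**Proof.** Under the metric $\Delta(f,g)+|r(f)-r(g)|$, the set $H$ is homeomorphic to a subset of $L^1\times\mathbb R^{\mathbb N}$ and so is separable. Add to $\Gamma$ a positive mass at each point of a countable dense set. The essential lower limit of $r$ at $f$ is then at most $r(f)$. Omit this step if $r_\Gamma$ is already finite everywhere.

Next multiply the measure by $\min(1,K/r)$, read as $1$ where $r=0$, and normalize. This leaves the null sets unchanged and makes $r$ integrable. Now apply Theorem 1. The three changes are as small as we please in total variation when the added mass is small, $K$ is large, and $\eta$ is small. ∎

To use the corollary we need rules with summable errors. The familiar device of voting over blocks (Nemirovsky and Yudin 1983) produces them from any consistent rules.

**Lemma 1.** Let the action set be countable, and for each $f\in H$ let $O(f)$ be a finite set of acceptable actions. Suppose that rules $d_n(X^n)$ satisfy $P_f\{d_n\notin O(f)\}\to0$ for every $f\in H$. Then for any growth sequence there are rules $d_n^*(X^n)$ with

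$$\sum_ne^{s_n}P_f\{d_n^*\notin O(f)\}<\infty\quad\text{for every }f\in H .$$

**Proof.** Let $m_n=\min\{n,\lfloor s_n+2\log n\rfloor+1\}$ and $b_n=\lfloor n/m_n\rfloor$, so that $b_n\to\infty$. Apply $d_{b_n}$ to $m_n$ disjoint blocks of observations, and let $d_n^*$ be the first action that receives the most votes.

Fix $f$, and put $\nu=|O(f)|$ and $\pi_n=P_f\{d_{b_n}\notin O(f)\}$. Suppose that $W$ votes are unacceptable and that $d_n^*\notin O(f)$. Then each acceptable action has at most $W$ votes, so $W\ge m_n/(\nu+1)$. A union bound over sets of blocks gives

$$P_f\{d_n^*\notin O(f)\}\le\{2\pi_n^{1/(\nu+1)}\}^{m_n}.$$

Since $\pi_n\to0$, this is at most $e^{-m_n}\le e^{-s_n}n^{-2}$ for all large $n$. ∎

## 3. BAYES FACTORS

Let $H_1,H_2,\ldots$ be finitely or countably many disjoint nonempty sets of densities, with union $H$. For a prior $\Pi_j$ on $H_j$, write

$$I_{jn}=\int\prod_{l=1}^n\frac{f(X_l)}{f_0(X_l)}\,\Pi_j(df).$$

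With model probabilities $p_j>0$, the posterior probability of $H_j$ is proportional to $p_jI_{jn}$. For two hypotheses, $B_n=I_{1n}/I_{2n}$, and statement (b) below says that $B_n\to\infty$ a.s. on $H_1$ and $B_n\to0$ a.s. on $H_2$.

**Theorem 2.** The following statements are equivalent.

(a) There are tests $d_n(X^n)$ with $P_f(d_n=j)\to1$ for every $j$ and every $f\in H_j$.

(b) There are priors $\Pi_j$ on $H_j$ and probabilities $p_j>0$ such that the posterior probability of $H_j$ tends to $1$ $P_f$-a.s., for every $j$ and every $f\in H_j$.

If they hold, then for any $\varepsilon>0$ and any growth sequence, every prior on $H$ has an $\varepsilon$-modification $\Pi$ such that

$$\sum_nP_f\big\{\Pi^n(H_j)\le e^{s_n}\,\Pi^n(H\setminus H_j)\big\}<\infty \tag{3}$$

for every $j$ and every $f\in H_j$.

**Proof.** If (b) holds, then selecting the first hypothesis of greatest posterior probability gives (a).

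Assume (a). The indicator of $H_j$ is the pointwise limit on $H$ of the continuous functions $f\mapsto P_f(d_n=j)$, so $H_j$ is measurable. Let $d_n^*$ be the tests from Lemma 1. For each pair $(n,j)$, pose a two-action problem after $n$ observations, with losses

$$L(f,\text{accept})=e^{s_n}1\{f\notin H_j\},\qquad L(f,\text{reject})=1\{f\in H_j\}.$$

Use the rule that accepts when $d_n^*=j$. If $f\in H_l$, then the loss at time $n$, summed over $j$, is $0$ when $d_n^*=l$ and is $e^{s_n}+1$ otherwise. Thus

$$r(f)=2\sum_n(e^{s_n}+1)\,P_f(d_n^*\ne l)<\infty . \tag{4}$$

Corollary 1 gives an $\varepsilon$-modification $\Pi$ with $R_\Pi$ finite everywhere.

The event in (3) is exactly the event that rejection is a Bayes action in problem $(n,j)$. For $f\in H_j$, rejection costs $1$, so the sum in (3) is at most $R_\Pi(f)$. This proves (3). Taking $s_n\to\infty$ and applying the Borel–Cantelli lemma gives (b), with $p_j=\Pi(H_j)$ and $\Pi_j=\Pi(\cdot\mid H_j)$. ∎

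For two hypotheses with given priors $\Gamma_1$ and $\Gamma_2$, apply the theorem to $(\Gamma_1+\Gamma_2)/2$. Use $s_n+\log n$ in place of $s_n$ to absorb the prior odds. The resulting $\Pi_1$ and $\Pi_2$ are as close as we please to $\Gamma_1$ and $\Gamma_2$, and a.s., for all large $n$,

$$B_n\ge e^{s_n}\ \text{ if }f_0\in H_1,\qquad B_n\le e^{-s_n}\ \text{ if }f_0\in H_2 . \tag{5}$$

Johnson and Rossell (2010) obtained fast accumulation of evidence under a parametric null by using nonlocal priors. Statement (5) shows that this is possible for every testable pair of hypotheses.

In a tie, the restriction $s_n=o(n)$ cannot be removed. Suppose that $f_0\in H_1$ and that $\Pi_2$ has the Kullback–Leibler property at $f_0$. Then $\liminf n^{-1}\log I_{2n}\ge0$ a.s. (Barron, Schervish, and Wasserman 1999, lemma 4). Since $E_{f_0}I_{1n}\le1$, it follows that $\limsup n^{-1}\log B_n\le0$ a.s.

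Condition (a) has been studied in its own right by Le Cam and Schwartz (1960) and Dembo and Peres (1994). By Theorem 2, criteria for the existence of consistent tests between sets of densities are also criteria for Bayes factors. In the most common case, no atoms have to be added to the priors.

**Theorem 3.** Let $H$ be the set of all densities on $\mathbb R^p$. Let $H_1$ be a nonempty proper subset that is closed in $H$ under weak convergence, and let $H_2=H\setminus H_1$. For $j=1,2$, let $\Gamma_j$ be a prior on $H_j$ that gives positive mass to every $L^1$ ball centered in $H_j$. Fix a growth sequence.

(i) For every $\varepsilon>0$, there are $\varepsilon$-reweightings $\Pi_1$ and $\Pi_2$ of $\Gamma_1$ and $\Gamma_2$ for which (5) holds at every density $f_0$.

(ii) For every $\alpha>0$, there is a prior $\Pi$ equivalent to $\Gamma_1+\Gamma_2$ that satisfies (3) and

$$\sup_{f\in H_1}P_f\{\Pi^n(H_1)\le1/2\text{ for some }n\ge1\}\le\alpha .$$

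**Proof.** Let $\hat F_n$ be the empirical distribution function. Let $\kappa(F)$ be the supremum distance from a distribution function $F$ to the set of distribution functions of $H_1$. Because $H_1$ is closed, $\kappa$ is positive on $H_2$. By Kiefer (1961), there is a constant $c_p$ such that

$$P_f\big(\|\hat F_n-F\|_\infty>\gamma\big)\le c_pe^{-n\gamma^2}$$

for all $f$, $n$, and $\gamma>0$. Fix $c>0$, put $\gamma_n=\{(s_n+2\log n+c)/n\}^{1/2}$, and let $d_n^*$ select $H_1$ exactly when $\kappa(\hat F_n)\le\gamma_n$. Use these tests in the problems from the proof of Theorem 2.

The error probability is at most $c_pe^{-c}e^{-s_n}n^{-2}$ if $f\in H_1$, and also if $\kappa(F)>2\gamma_n$. By (4), $r\le7c_pe^{-c}$ on $H_1$. Since $\gamma_n\to0$ and $\kappa$ is $L^1$-continuous, $r$ is bounded on an $L^1$ neighborhood of each point of $H_2$.

Within each $H_j$, the metric $\Delta$ equals the $L^1$ distance. For $\Gamma=(\Gamma_1+\Gamma_2)/2$, the support assumption therefore shows that $r_\Gamma$ is finite everywhere and is at most $7c_pe^{-c}$ on $H_1$. Corollary 1 gives an arbitrarily small reweighting that satisfies (3). Part (i) follows as in the derivation of (5).

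For (ii), choose $c$ so that $7c_pe^{-c}\le\alpha/2$. Multiply $\Gamma$ by $\min(1,1/r)$ and normalize. Apply Theorem 1 with $C=\alpha/2$ and $\eta$ sufficiently large. Then $R_\Pi$ is finite everywhere and at most $\alpha$ on $H_1$. Because $s_n\ge0$, the probability in (ii) is bounded by the sum in (3), and hence by $R_\Pi(f)$. ∎

Part (ii) gives a posterior that controls the type I error under any stopping rule, uniformly over the null, and that eventually rejects under every alternative. This prior need not be close to the original one.

## 4. BAYESIAN DECISION THEORY

We now take the setting of Walker et al. (2004, sec. 3) and drop the continuity of the utility. There are finitely many actions, and $u(a,f)$ is a bounded measurable utility. The correct actions at $f$ form the set $O(f)$ of maximizers of $u(\cdot,f)$, which may have more than one element. The Bayesian maximizes

$$U_n(a)=\int u(a,f)\,\Pi^n(df).$$

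**Theorem 4.** For any model $H$, the following statements are equivalent.

(a) There are rules $d_n(X^n)$ with $P_f\{d_n\in O(f)\}\to1$ for every $f\in H$.

(b) There is a prior on $H$ such that, for every $f\in H$, $P_f$-a.s. all maximizers of $U_n$ lie in $O(f)$ for all large $n$.

If they hold, then for any $\varepsilon>0$ and any growth sequence, every prior on $H$ has an $\varepsilon$-modification for which

$$\sum_ne^{s_n}P_f\{\text{some maximizer of }U_n\text{ lies outside }O(f)\}<\infty \tag{6}$$

for every $f\in H$.

**Proof.** The first maximizer of $U_n$ is a decision rule, so (b) implies (a).

Assume (a), and take $d_n^*$ from Lemma 1. After $n$ observations, pose the problem with loss

$$L_n(f,a)=e^{s_n}\Big\{\max_bu(b,f)-u(a,f)\Big\}.$$

Its Bayes actions are the maximizers of $U_n$. The loss vanishes on $O(f)$ and $u$ is bounded, so the rules $d_n^*$ have $r(f)<\infty$ for every $f$. Corollary 1 gives an $\varepsilon$-modification with $R_\Pi$ finite everywhere.

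For each $f$ there is a $\gamma_f>0$ such that $L_n(f,a)\ge\gamma_fe^{s_n}$ for all $a\notin O(f)$, because the action set is finite. The sum in (6) is therefore at most $R_\Pi(f)/\gamma_f$. The Borel–Cantelli lemma gives (b). ∎

## 5. ESTIMATION AND THE PREDICTIVE DENSITY

Let $\psi$ map $H$ into a separable metric space with metric $\varrho$. The parameter $\psi$ need not be continuous.

**Theorem 5.** Suppose that there are estimators $T_n(X^n)$ and numbers $\xi_n\to0$, not depending on $f$, such that

$$P_f\{\varrho(T_n,\psi(f))>\xi_n\}\to0\quad\text{for every }f\in H.$$

Then for each $\varepsilon>0$, every prior on $H$ has an $\varepsilon$-modification $\Pi$ such that

$$\Pi^n\{g:\varrho(\psi(g),\psi(f))>\gamma\}\to0\quad P_f\text{-a.s.}$$

for every $f\in H$ and every $\gamma>0$.

**Proof.** For bounded continuous $\phi$, we have $\phi(\psi(f))=\lim_nE_f\phi(T_n)$, so $\psi$ is measurable. Take the blocks of Lemma 1 with $s_n=\log n$, and compute $T_{b_n}$ on each. Let $A_n(f)$ be the event that at least half of these estimates miss $\psi(f)$ by more than $\xi_{b_n}$. The union bound in that lemma gives $\sum_nnP_f\{A_n(f)\}<\infty$.

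Let $y_1,y_2,\ldots$ be dense in the parameter space. For all positive integers $j,l,n$ with $\xi_{b_n}\le1/l$, pose a problem after $n$ observations with losses

$$L(f,\text{accept})=2^{-j-l}\,n\,1\{\varrho(\psi(f),y_j)>3/l\},$$

$$L(f,\text{reject})=2^{-j-l}\,1\{\varrho(\psi(f),y_j)\le1/l\}.$$

Use the rule that accepts when more than half of the block estimates are at distance at most $2/l$ from $y_j$. Outside $A_n(f)$ this rule incurs no loss. Hence $r(f)\le2\sum_nnP_f\{A_n(f)\}<\infty$, and we may take $\Pi$ from Corollary 1.

Given $f$ and $l$, fix $j$ with $\varrho(\psi(f),y_j)\le1/l$. Since $R_\Pi(f)<\infty$, rejection is a.s. a Bayes action in problem $(j,l,n)$ for only finitely many $n$. For all large $n$, therefore,

$$\Pi^n\{g:\varrho(\psi(g),\psi(f))>4/l\}\le\Pi^n\{g:\varrho(\psi(g),y_j)>3/l\}<1/n .$$

As $l$ is arbitrary, the result follows. ∎

If the hypothesis holds for $\psi(f)=f$ in $L^1$, then the predictive density $f_n=\int f\,\Pi^n(df)$ satisfies $\|f_n-f_0\|_1\to0$ a.s. for every $f_0\in H$. No averaging over $n$ is needed.

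## 6. ILLUSTRATIONS

The first example shows why the priors have to be chosen with care. The others show the scope of the theorems.

**Example 1.** Let $f_0\in H_1$ be an $L^1$ limit of densities in $H_2$, and let $\Pi_1\{f_0\}=0$. Doob's theorem, applied to the equal mixture of $\Pi_1$ and the point mass at $f_0$, gives $I_{1n}\to0$ a.s. (Dass and Lee 2004). By Egorov's theorem there are positive constants $a_n\downarrow0$, with $a_1=1$, such that $I_{1n}/a_n\to0$ a.s.

Choose $g_m\in H_2$ with $\|g_m-f_0\|_1\le m^{-3}$, and let $\Lambda$ put mass $a_m-a_{m+1}$ on $g_m$. The terms with $m\ge n$ have total mass $a_n$. After normalization, their marginal density for $X^n$ is within $n^{-2}$ of the true one in $L^1$. Its likelihood ratio is thus at least $1/2$, except with probability at most $2n^{-2}$.

Replacing any $\Pi_2$ by $(1-\varepsilon)\Pi_2+\varepsilon\Lambda$ therefore gives $I_{2n}\ge\varepsilon a_n/2$ eventually, and $B_n\to0$ a.s. although $H_1$ is true. So, for testable hypotheses, arbitrarily small changes that keep the Kullback–Leibler property can settle such a tie in either direction.

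**Example 2.** Theorem 3 covers the null hypotheses of normality, log-concavity, independence of the coordinates, and equality of marginals. On the line it also covers unimodality and symmetry about an unknown center. In each case the Bayes factor is consistent at every density, however rough or heavy-tailed.

This conclusion goes beyond what the Kullback–Leibler property can supply, because no prior has that property at all densities. The obstruction is familiar in source coding (Kieffer 1978). If $\Pi$ has the property at $g$, then Jensen's inequality gives $\int g\log(g/m)<\infty$ for the prior predictive density $m$. Now take disjoint sets $A_j$ of positive Lebesgue measure with $\int_{A_j}m\le\exp(-2^j)$. Any $g$ that gives mass $2^{-j}$ to each $A_j$ has $\int g\log(g/m)=\infty$.

**Example 3.** Let $p\ge2$, and let $C_j$ consist of all mixtures of at most $j$ product densities, with the components otherwise unrestricted. Then $H_j=C_j\setminus C_{j-1}$, with $C_0$ empty, is the hypothesis of $j$ latent classes.

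Each $C_j$ is weakly closed among densities. Indeed, along a subsequence the mixture weights converge. The components with positive limiting weight are tight and, along a further subsequence, converge to product measures. These have densities if the limiting mixture does. Hence the smallest $j$ for which $\hat F_n$ is within supremum distance $n^{-1/4}$ of $C_j$ is a consistent test. By Theorem 2, any prior on $\bigcup_jC_j$ is arbitrarily close to one whose posterior finds the number of classes at every density in that union.

**Example 4.** Let $H$ contain all densities on the line with a finite mean $\mu(f)$. An investor receives utility $\arctan\mu(f)$ for buying an asset and $0$ for declining. The utility of buying is discontinuous at every $f$, even in $L^1$. The sign of the sample mean satisfies condition (a) of Theorem 4, since both actions are correct when $\mu(f)=0$. Thus every prior is arbitrarily close to one under which the investor eventually acts correctly, whatever the density in $H$.

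**Example 5.** Among all densities on the line, let $H_1$ be those with a finite mean and $H_2$ the rest. Both sets are dense in a complete metric space, so the indicator of $H_1$ has no point of continuity. By Baire's theorem it is not a pointwise limit of continuous functions (cf. Dembo and Peres 1994). No test is consistent everywhere, and so no Bayes factor is.

## 7. DISCUSSION

Walker et al. (2004) sought a property of priors that would make Bayesian model choice and Bayesian decisions reliable in large samples. Example 1 shows that the Kullback–Leibler property is not enough when there are ties. Theorems 2 and 4 show that the goal can still be reached in every such problem where any method reaches it, and that the Kullback–Leibler property need not be given up. The adjustment changes no prior probability by more than $\varepsilon$, so it is compatible with any subjective assessment of finite precision.

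The results have limits. They assert existence, and the prior depends on the problem and on the chosen growth sequence. We give no algorithm for computing it. The true density must belong to the model, although the model may consist of all densities. Theorem 5 assumes a common rate of estimation, and our argument does not cover parameters that are consistently estimable without one.

Independence is needed mainly for the voting argument of Lemma 1. Theorem 1 uses it only through the continuity of probabilities in $f$. For dependent data, we leave open whether an eventually correct procedure whose error probabilities are not summable can always be matched by a prior.

## REFERENCES

Arrow, K. J., Barankin, E. W., and Blackwell, D. (1953), "Admissible Points of Convex Sets," in *Contributions to the Theory of Games II*, Princeton, NJ: Princeton University Press, pp. 87–91.

Barron, A., Schervish, M. J., and Wasserman, L. (1999), "The Consistency of Posterior Distributions in Nonparametric Problems," *The Annals of Statistics*, 27, 536–561.

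Breiman, L., Le Cam, L., and Schwartz, L. (1964), "Consistent Estimates and Zero-One Sets," *The Annals of Mathematical Statistics*, 35, 157–161.

Brøndsted, A., and Rockafellar, R. T. (1965), "On the Subdifferentiability of Convex Functions," *Proceedings of the American Mathematical Society*, 16, 605–611.

Chatterjee, D., Maitra, T., and Bhattacharya, S. (2020), "A Short Note on Almost Sure Convergence of Bayes Factors in the General Set-Up," *The American Statistician*, 74, 17–20.

Chib, S., and Kuffner, T. A. (2016), "Bayes Factor Consistency," arXiv:1607.00292.

Dass, S. C., and Lee, J. (2004), "A Note on the Consistency of Bayes Factors for Testing Point Null Versus Non-Parametric Alternatives," *Journal of Statistical Planning and Inference*, 119, 143–152.

Dembo, A., and Peres, Y. (1994), "A Topological Criterion for Hypothesis Testing," *The Annals of Statistics*, 22, 106–117.

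Doob, J. L. (1949), "Application of the Theory of Martingales," in *Le Calcul des Probabilités et ses Applications*, Paris: CNRS, pp. 23–27.

Ekeland, I. (1974), "On the Variational Principle," *Journal of Mathematical Analysis and Applications*, 47, 324–353.

Freedman, D. A. (1965), "On the Asymptotic Behavior of Bayes Estimates in the Discrete Case II," *The Annals of Mathematical Statistics*, 36, 454–456.

Ghosal, S., Lember, J., and van der Vaart, A. (2008), "Nonparametric Bayesian Model Selection and Averaging," *Electronic Journal of Statistics*, 2, 63–89.

Hodges, J. L., and Lehmann, E. L. (1952), "The Use of Previous Experience in Reaching Statistical Decisions," *The Annals of Mathematical Statistics*, 23, 396–407.

Johnson, V. E., and Rossell, D. (2010), "On the Use of Non-Local Prior Densities in Bayesian Hypothesis Tests," *Journal of the Royal Statistical Society*, Ser. B, 72, 143–170.

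Juhl, C. (1993), "Bayesianism and Reliable Scientific Inquiry," *Philosophy of Science*, 60, 302–319.

Kiefer, J. (1961), "On Large Deviations of the Empiric D. F. of Vector Chance Variables and a Law of the Iterated Logarithm," *Pacific Journal of Mathematics*, 11, 649–660.

Kieffer, J. C. (1978), "A Unified Approach to Weak Universal Source Coding," *IEEE Transactions on Information Theory*, 24, 674–682.

Kleijn, B. J. K. (2021), "Frequentist Validity of Bayesian Limits," *The Annals of Statistics*, 49, 182–202.

Le Cam, L., and Schwartz, L. (1960), "A Necessary and Sufficient Condition for the Existence of Consistent Estimates," *The Annals of Mathematical Statistics*, 31, 140–150.

McVinish, R., Rousseau, J., and Mengersen, K. (2009), "Bayesian Goodness of Fit Testing With Mixtures of Triangular Distributions," *Scandinavian Journal of Statistics*, 36, 337–354.

Nemirovsky, A. S., and Yudin, D. B. (1983), *Problem Complexity and Method Efficiency in Optimization*, New York: Wiley.

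Ryabko, D. (2010), "On Finding Predictors for Arbitrary Families of Processes," *Journal of Machine Learning Research*, 11, 581–602.

Schwartz, L. (1965), "On Bayes Procedures," *Zeitschrift für Wahrscheinlichkeitstheorie und Verwandte Gebiete*, 4, 10–26.

Wald, A. (1950), *Statistical Decision Functions*, New York: Wiley.

Walker, S., Damien, P., and Lenk, P. (2004), "On Priors With a Kullback–Leibler Property," *Journal of the American Statistical Association*, 99, 404–408.
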